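# Optimal group testing for additive logistic regression with many independent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pooled tests are used both to find out who is infected and to learn how risk depends on covariates, and different designs are recommended for the two tasks. We show that the two design problems have the same asymptotic solution when there are many independent covariates. We consider $N$ individuals and at most $cN$ tests of known accuracy, on groups of bounded size. The log odds are bounded and additive in $d$ independent covariates of known distribution, with Sobolev smoothness at least one. When $d\to\infty$, however slowly, and $d\le N^{1/7}$, we find the asymptotic minimax integrated squared error, including its constant, over all estimators and all designs. Groups may overlap and may be chosen using all covariates and all earlier results. The constant is determined by the smallest Brier score for predicting individual statuses, given the same budget and only the individual risks. The same holds in the linear logistic model if also $d/\log N\to\infty$. For error-free tests we remove the bound on group size, and show that in these regimes pooling without retesting gives, to first order, no more Fisher information per covariate than the same number of individual tests.

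**Keywords:** additive model; Brier score; Fisher information; homogeneous pooling; informative retesting; Pinsker constant; sequential design.

**AMS subject classification:** 62G08, 62C20, 62L05

## 1 Introduction

Group testing has two largely separate theories. The first, which starts with Dorfman (1943), is about screening, that is, determining individual statuses with few tests. It relies on retesting and overlapping groups (Hwang, 1972; Aldridge et al., 2019), and it uses covariates through the risk that they assign to each person (Bilder et al., 2010). The second is about estimation. There the target is the prevalence, or the conditional prevalence $p(x)=P(Y=1\mid X=x)$, and it seems unnecessary to identify anybody.

Delaigle and Meister (2011) showed that $p$ can be estimated nonparametrically from one test on each of a collection of disjoint random groups of bounded size. The usual rates are preserved, but the variance is inflated. It is then natural to ask how much of this loss could be avoided by spending the tests differently. With one covariate, much of it can: one should pool individuals with similar covariates. See Vansteelandt et al. (2000) for parametric models and Delaigle and Hall (2012) for nonparametric ones.

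For several covariates, Delaigle and Meister (2011, Section 6.2) point to additive models. Multivariate methods have since been developed by Delaigle et al. (2014), Wang et al. (2014), Gregory et al. (2019) and Liu et al. (2021), among others. Xie (2001) showed how to use retests in a regression, and Zhang et al. (2013) compared the efficiency of particular retesting schemes. These papers analyse specified designs. To our knowledge, the smallest error that any design can achieve in the multivariate problem has not been determined.

We determine it for additive logistic models with a growing number of independent covariates, bounded log odds, bounded groups and a number of tests proportional to $N$. The answer comes from the theory of screening. Suppose that the best screening procedure with the given budget explains a fraction $R^2$ of the variance of the individual statuses about their risks. Then the best regression design is asymptotically worth exactly $NR^2$ ungrouped, error-free observations. This value is approached by estimating the risks on a small pilot sample and then screening. No other use of the covariates in forming groups helps to first order.

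The main step is an information bound that holds for every sequential design. We write the information as the complete-data information minus a posterior variance, as in Louis (1982). The posterior depends essentially only on the risks and on the tests actually performed, and these take too few values to be aligned with many covariates at once. Strong posterior correlations would defeat this counting argument. We show that discarding them costs no more than a small number of extra individual tests would gain. The idea of controlling posterior correlations by revealing a few variables is due to Montanari (2008), and we use a linear version of it. Information bounds based on the length of a transcript appear, with different proofs, in Hadar et al. (2019).

Section 2 describes the model and the procedure, and Section 3 states the main results. In Section 4 we draw explicit consequences for error-free tests. Section 5 treats unrestricted group sizes and, for the information bound only, dependent covariates. Proofs of the results in Sections 3 and 4 are in the Appendix.

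## 2 Model and methodology

### 2.1 Designs and regression models

Individual $i=1,\ldots,N$ has an observed covariate $X_i=(X_{i1},\ldots,X_{id})$ and an unobserved status $Y_i\in\{0,1\}$. The pairs are i.i.d. and $X_i$ is uniform on $[0,1]^d$. Independent covariates with known continuous distributions can be transformed to this form. We write $p=\psi(\eta)$, where $\psi(u)=e^u/(1+e^u)$, and denote by $F_\eta$ the distribution of the risk $p(X_1)$.

A *design* chooses groups $\mathcal G_1,\mathcal G_2,\ldots\subset\{1,\ldots,N\}$, each with at most $n$ members, and performs at most $J=\lfloor cN\rfloor$ tests. The group $\mathcal G_j$ is any measurable function of $X=(X_1,\ldots,X_N)$, the earlier results and an independent randomisation $U$. Given all statuses, all covariates and the past, the result $Y_j^*$ has the known distribution
$$Q_{|\mathcal G_j|}\Big(\cdot\ \Big|\ \sum_{i\in\mathcal G_j}Y_i\Big)$$
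on a finite set. This allows for imperfect sensitivity and specificity, dilution and graded readings. The test is *error-free* if $Y_j^*=\max_{i\in\mathcal G_j}Y_i$. We write $\mathcal T$ for the list of groups and results, and $\mathcal D=(U,X,\mathcal T)$ for the data.

We assume $Q_1(\cdot\mid0)\ne Q_1(\cdot\mid1)$. The result of testing individual $i$ alone can then be recoded as a variable $Z_i$ with $E(Z_i\mid Y_i)=Y_i$ and $|Z_i|\le z$, for a constant $z$.

Let $\varphi_1,\varphi_2,\ldots$ be orthonormal in $L_2[0,1]$, with $\int\varphi_l=0$ and $|\varphi_l|\le b$. The main example is the cosine basis $\varphi_l(x)=\sqrt2\cos(\pi lx)$. Consider
$$\eta(x)=\alpha+\sum_{k=1}^d\sum_{l\ge1}\theta_{kl}\varphi_l(x_k),\qquad\|\eta\|_\infty\le M.\tag{2.1}$$
The parameter set $\mathcal H$ is one of the following.

* **Model S** (smooth additive): all functions (2.1) with $\sum_{k,l}l^{2\beta}\theta_{kl}^2\le Ld$.
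* **Model L** (linear logistic): all functions (2.1) with $\theta_{kl}=0$ for $l\ge2$. The regressors $\varphi_1(X_{ik})$ can have any fixed bounded standardised distribution.

Here $M>0$, $L>0$ and $\beta\ge1$ are fixed and known. We use $\|\cdot\|$ for the $L_2$, Euclidean and operator norms.

### 2.2 The screening problem

Now consider a problem with no regression in it. There are $m$ individuals with observed risks $r_1,\ldots,r_m$, drawn independently from a known distribution $F$. Given the risks, their statuses are independent Bernoulli$(r_i)$. A *screening procedure* is a design based on the risks, using at most $cm$ tests, followed by predictions $\widehat Y_i\in[0,1]$. Its Brier score is $m^{-1}\sum_iE(Y_i-\widehat Y_i)^2$.

Let $B_m(F,c)$ be the infimum of this score over screening procedures, and put
$$B(F,c)=\inf_mB_m(F,c),\qquad v(F)=\int r(1-r)\,dF(r),\qquad G(F,c)=v(F)-B(F,c).\tag{2.2}$$
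Without tests the best score is $v(F)$, so $G$ is the largest possible gain from screening. It depends on $n$ and $Q$, but not on $d$ or on any smoothness class. We write $\mathcal F_a$ for the set of distributions on $[a,1-a]$.

### 2.3 The procedure

Fix $0<\varepsilon<c/2$ and let $a=\psi(-M-1)$. Choose $m\ge\max(2,2/\varepsilon)$ such that $B_{m-1}(F,c-\varepsilon)\le B(F,c-\varepsilon)+\varepsilon$ for all $F\in\mathcal F_a$. Lemma A.1 shows that this is possible.

Let $K_1=\lceil N^{1/(2\beta+1)}\log N\rceil$ in Model S and $K_1=1$ in Model L. Let $\Phi(x)$ be the vector of length $D=dK_1+1$ made of the constant 1 and the $\varphi_l(x_k)$ with $l\le K_1$.

*Pilot.* Test the first $N_1=\lceil N/\log N\rceil$ individuals singly. Let $\widetilde\theta$ minimise $\sum_{i\le N_1}[Z_i-\psi\{\theta^T\Phi(X_i)\}]^2$ over a maximal $N^{-1}$-separated subset of $\{\theta:\|\theta^T\Phi\|_\infty\le M+1\}$. Put $\widetilde\eta=\widetilde\theta^T\Phi$ and $\widetilde p=\psi(\widetilde\eta)$.

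*Screening.* Divide the other individuals into blocks of size $m$, discarding any remainder, and let $N_2$ be the number of individuals retained. In each block, test the last member singly. To the other $m-1$ members apply a screening procedure with budget $c-\varepsilon$ and score within $\varepsilon$ of $B_{m-1}(F_{\widetilde\eta},c-\varepsilon)$, using $\widetilde p(X_i)$ as the risks. Blocks are randomised independently. In total there are at most $N_1+(c-\varepsilon/2)N$ tests, which is at most $cN$ for large $N$.

*Estimation.* Let $\widetilde E$ denote expectation within a block, calculated as if $\widetilde\eta$ were the truth. Put $e_i=\widetilde E(Y_i\mid\text{data of the block})-\widetilde p(X_i)$. For a block labelled $1,\ldots,m$, let
$$S=\sum_{i=1}^me_i\Phi(X_i),\qquad H=m^{-1}\widetilde E(SS^T),\qquad\widetilde G=m^{-1}\sum_{i=1}^m\widetilde Ee_i^2.$$
Summing over all retained individuals, define
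$$\theta^*=\widetilde\theta+N_2^{-1}H^{-1}\sum_ie_i\Phi(X_i).\tag{2.3}$$
In Model S we use the weights of Pinsker (1980),
$$\lambda_l(t)=\big[1-\{l/K(t)\}^\beta\big]_+,\qquad K(t)=\{(\beta+1)(2\beta+1)Lt/\beta\}^{1/(2\beta+1)},\tag{2.4}$$
and multiply $\theta_{kl}^*$ by $\lambda_l(N\widetilde G)$. In Model L we leave $\theta^*$ unchanged. The estimator $\widehat\eta$ is the function with the resulting coefficients, projected on the $L_2$ ball of radius $M$.

## 3 Asymptotic properties

We collect the assumptions made so far.

**Condition A**

(A1) The $(X_i,Y_i)$ are i.i.d., and $X_i$ is uniform on $[0,1]^d$.

(A2) There are at most $cN$ tests, on groups of size at most $n$, where $c>0$ and $n$ are fixed.

(A3) The test distributions $Q$ are fixed and known, have finitely many outcomes, and satisfy $Q_1(\cdot\mid0)\ne Q_1(\cdot\mid1)$.

(A4) The $\varphi_l$ are orthonormal, centred and bounded by $b$.

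Define $\rho(t)=d/t$ in Model L, and in Model S define
$$\rho(t)=d\,\{L(2\beta+1)\}^{1/(2\beta+1)}\Big\{\frac{\beta}{(\beta+1)t}\Big\}^{2\beta/(2\beta+1)}.$$
The latter is $d$ times Pinsker's risk for one curve in white noise of variance $1/t$.

Our main result holds both globally and locally. Fix $0<\tau<M$. Let $\eta_0\in\mathcal H$, possibly depending on $N$, satisfy $\|\eta_0\|_\infty\le M-\tau$ and, in Model S, $\sum_{k,l}l^{2\beta}\theta_{0,kl}^2=o(d)$. Let $\mathcal U$ be any set such that
$$\{\eta\in\mathcal H:\|\eta-\eta_0\|_\infty\le\tau\}\subset\mathcal U\subset\mathcal H.$$

**Theorem 3.1.** *Assume Condition A and $d\le N^{1/7}$. In Model S assume $d\to\infty$, and in Model L assume $d/\log N\to\infty$. Then*
$$\lim_{N\to\infty}\ \inf_{\text{designs}}\ \inf_{\widehat\eta}\ \sup_{\eta\in\mathcal U}\ \frac{E\|\widehat\eta-\eta\|^2}{\rho\{N\,G(F_\eta,c)\}}=1.\tag{3.1}$$
*For the procedure of Section 2.3 with small $\varepsilon$, the upper limit of the supremum over $\mathcal H$ is at most $1+C\varepsilon$, where $C$ does not depend on $\varepsilon$.*

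With error-free tests and $c=1$, all statuses can be observed and $G=v$. The efficiency of optimal group testing relative to complete data is therefore
$$R^2=1-B(F_\eta,c)/v(F_\eta).$$
It is the same in both models and for every $\beta$ and $L$. The procedure that approaches it needs no knowledge of $\eta_0$ or $F_\eta$.

The lower bound comes from a finite sample inequality that requires neither additivity nor smoothness, and that holds for all $d$. The Fisher information of a design for a perturbation of $\eta$ in the direction $\varphi_l(x_k)$ is
$$I_{kl}=E\Big[\sum_{i=1}^N\varphi_l(X_{ik})\{E(Y_i\mid\mathcal D)-p(X_i)\}\Big]^2,$$
because the observed score is the conditional mean of the complete-data score.

**Theorem 3.2.** *Assume Condition A and $N\ge2$, and let $p$ be measurable with $0<a\le p\le1-a$. Let $\mathcal K$ be a set of $s\ge1$ coordinates. Let $\omega_l$ be finitely many nonnegative weights with $\sum_l\omega_l=1$ and $\max_l\omega_l\le1/\kappa$, where $1\le\kappa\le N$. Then every design satisfies*
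$$\frac1{Ns}\sum_{k\in\mathcal K}\sum_l\omega_lI_{kl}\le G(F_\eta,c)+C\zeta^{1/4}+\frac CN,\qquad\zeta=\frac{\log N}{s\log(e\kappa)},\tag{3.2}$$
*where $C$ depends only on $a,b,c,n$ and $Q$.*

In Model L we have $\kappa=1$, and the remainder vanishes when $s/\log N\to\infty$. In Model S the number of relevant frequencies $\kappa$ is a power of $N$, so $\zeta=O(1/s)$. This is why $d$ may grow arbitrarily slowly there.

Applying (3.2) to the coordinates for which $\sum_l\omega_lI_{kl}>N(G+\varepsilon)$ shows that, for large $N$, there are at most $C\varepsilon^{-4}\log N/\log(e\kappa)$ of them. In the nonparametric problem, then, a design can beat the screening bound by a fixed margin for only a bounded number of covariates.

## 4 Consequences for error-free tests

The designs of Delaigle and Meister (2011) and of Delaigle and Hall (2012) use each specimen once. The next result covers all such designs, however the groups are chosen.

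**Proposition 4.1.** *In Theorem 3.2, suppose that the test is error-free and the groups are disjoint. Then the left side of (3.2) is at most $G_1+C\zeta^{1/2}+C/N$, where $NG_1$ is the expected sum of the $\min(J,N)$ largest values of $p(X_i)\{1-p(X_i)\}$. Testing the corresponding individuals singly gives $G_1+O(s^{-1/2})$.*

Thus, when $\zeta\to0$, any first order gain in average information from pooling requires specimens to be used more than once. At low prevalence the possible gain is large.

**Proposition 4.2.** *Suppose that the test is error-free, $F$ is the point mass at $\delta\in(0,1/2)$, and $n\ge1/\delta$. Then*
$$\min\Big\{\delta(1-\delta),\frac{c(1-\delta)}{3+\log_2(1/\delta)}\Big\}\le G(F,c)\le\min\Big\{\delta(1-\delta),\frac{c}{\log_2\{(1-\delta)/\delta\}}\Big\}.$$

This also shows that the order $\log N$ in (3.2) cannot be reduced. Take $p\equiv\delta$, $\varphi_1=\pm1$, $n=\lceil1/\delta\rceil$, $c=1/n$ and $d=\lfloor(\log_2N)/2\rfloor$. There are at most $\sqrt N$ patterns of regressors, so we can form $cN-O(\sqrt N)$ disjoint groups of $n$ individuals sharing a pattern. Each contributes $n^2\delta^2q/(1-q)$ to every $I_{k1}$, where $q=(1-\delta)^n$. This tends to $1/(e-1)$ as $\delta\to0$, whereas $G/c\to0$.

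In this example, letting $N\to\infty$ and then $\delta\to0$, the information per test and per coefficient behaves as follows.

| Number of covariates | Design | Information |
|---|---|---|
| $d\le(\log_2N)/2$ | homogeneous disjoint groups | $1/(e-1)$ |
| $d/\log N\to\infty$ | best design | $1/\log_2(1/\delta)$ |
| $d/\log N\to\infty$ | best disjoint groups | $\delta$ |

The second line is attained by screening procedures that ignore the covariates. For these, $I_{k1}=\sum_iE\{E(Y_i\mid\mathcal D)-\delta\}^2$ when $p\equiv\delta$.

## 5 Extensions

### 5.1 Groups of unrestricted size

*For error-free tests, Theorem 3.1 remains true when the bound on group size is removed from both (A2) and (2.2).*

To see this, fix $n$. To learn the result for an arbitrary group, delete the members already known to be negative. Cut the rest into groups of size $n$, with a smaller remainder placed last, and test these in turn until one is positive. Every such test but the last clears $n$ new individuals. An unrestricted design can therefore be reproduced with groups of size at most $n$ and at most $N/n$ extra tests in total.

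Showing the size bound as a superscript, and using Lemma A.1(b), we get
$$G^{(n)}(F,c)\le G^{(\infty)}(F,c)\le G^{(n)}(F,c+1/n)\le G^{(n)}(F,c)+1/(nc).$$
Apply Theorem 3.1 with budget $c$ for the upper bound and with budget $c+1/n$ for the lower bound, and let $n\to\infty$. The gains are bounded away from zero uniformly in $n$ by Lemma A.1(e), so the claim follows.

### 5.2 Dependent covariates

*Let $X_i$ have uniform margins and Kullback–Leibler divergence $T$ from the uniform law on $[0,1]^d$. For the cosine basis, (3.2) holds with $\zeta=(T+\log N)/\{s\log(e\kappa)\}$ and an additional term $C\kappa^{-1/2}$.*

Indeed, Section A.2 uses independence of the coordinates only twice. The first use is in Lemma A.2. There the inequality $E\xi\le NT+\log E_{\rm unif}\,e^\xi$, valid for bounded functions $\xi$ of $X$, replaces $\log(2|\mathcal A|)$ by $NT+\log(2|\mathcal A|)$. The second use is in bounding $E|\Gamma_{ii}-1|$. This is now at most $\kappa^{-1/2}$, since $\sum_l\omega_l\varphi_l^2(x)-1=\sum_l\omega_l\cos(2\pi lx)$.

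For example, if the joint density is at most $C^d$, $s=d\to\infty$ and $\kappa$ is a power of $N$, the remainder still vanishes. We do not claim that the bound is attained under dependence.

## 6 Conclusion

Under the assumptions of Theorem 3.1, optimal design for regression reduces to optimal screening under the Brier score. In particular, any improvement in the best known Brier score improves the best known regression constant.

Some limitations remain. The gain $G$ is defined by an optimisation for which we have no general closed form. Our remainder decreases slowly with $d$, so the theory does not say how many covariates are needed in practice. Finally, the procedure was chosen to establish attainability, and we have not studied its computation or its finite sample behaviour.

## Appendix: Proofs

Throughout, $C$ denotes a positive constant that may change from line to line, $W_1$ is the Wasserstein distance, and $\preceq$ is the positive semidefinite order.

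### A.1 Regularity of the screening problem

**Lemma A.1.** *Let $F,F'\in\mathcal F_a$ and $c,\varepsilon>0$.*

(a) *$B_{jm}\le B_m$ for positive integers $j$, and $|B_m(F,c)-B_m(F',c)|\le mW_1(F,F')$.*

(b) *$0\le B(F,c)-B(F,c+\varepsilon)\le\varepsilon/c$.*

(c) *$|B(F,c)-B(F',c)|\le W_1(F,F')/a$.*

(d) *There are arbitrarily large $m$ with $B_m(\cdot,c)\le B(\cdot,c)+\varepsilon$ throughout $\mathcal F_a$.*

(e) *$G(F,c)\ge\min(c,1)\,g_0$, where $g_0=a^2(1-a)^2/z^2$.*

*Proof.* For the first part of (a), run $j$ copies of a procedure. For the second, generate $r_i'\sim F'$ from $r_i$ by an optimal coupling, and run a procedure for $F'$ on the $r_i'$. The two product Bernoulli laws are within $\sum_i|r_i-r_i'|$ in total variation, and the loss lies in $[0,1]$.

For (b), take $j$ copies of a procedure with budget $c+\varepsilon$ on $m$ individuals, add $\lceil jm\varepsilon/c\rceil$ untested individuals, and let $j\to\infty$.

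For (c), we make a population with risk distribution $F$ imitate one with distribution $F'$. By the law of large numbers there is an $m_0$ such that, after testing each of $m_0$ individuals singly $m_0$ times, we can name $n$ positive and $n$ negative individuals, all correctly with probability at least $1-\varepsilon$. Call them controls. By (a), choose $m\ge m_0^2/\varepsilon$ and a procedure for $F'$ on $m$ individuals with score at most $B(F',c)+\varepsilon$.

Take $m$ further individuals and generate $r_i'$ as above. If $r_i'>r_i$, replace individual $i$ in all tests by a positive control with probability $(r_i'-r_i)/(1-r_i)$. If $r_i'<r_i$, replace that individual by a negative control with probability $(r_i-r_i')/r_i$. Distinct controls are used within each group.

When the controls are correct, the statuses after replacement are independent Bernoulli$(r_i')$. Run the procedure and use its predictions for the original individuals. Each is replaced with probability at most $W_1(F,F')/a$. Allowing for incorrect controls and for the first $m_0$ individuals, we obtain
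$$B(F,c+\varepsilon)\le B(F',c)+W_1(F,F')/a+3\varepsilon.$$
Use (b), let $\varepsilon\to0$, and exchange $F$ and $F'$.

For (d), choose for each $F$ an $m(F)$ with $B_{m(F)}(F,c)<B(F,c)+\varepsilon$. By (a) and (c), this inequality persists on a neighbourhood of $F$. Cover the compact set $\mathcal F_a$ by finitely many such neighbourhoods, and take any common multiple of the corresponding integers.

For (e), a single test on individual $i$ reduces the mean squared prediction error by at least $\mathrm{Cov}(Y_i,Z_i\mid r_i)^2/\mathrm{Var}(Z_i\mid r_i)\ge g_0$. Test as many individuals singly as the budget permits. ∎

### A.2 Proof of Theorem 3.2

Put
$$V_{ik}=\big(\omega_l^{1/2}\varphi_l(X_{ik})\big)_l,\qquad\Gamma_{ij}=s^{-1}\sum_{k\in\mathcal K}V_{ik}^TV_{jk},\qquad\ell=\log(e\kappa).$$
The vectors $V_{ik}$ are independent and centred. They satisfy $\|V_{ik}\|\le b$, $E\|V_{ik}\|^2=1$ and $E(w^TV_{ik})^2\le\|w\|^2/\kappa$ for every $w$. Note that $b\ge1$ and $E|\Gamma_{ii}-1|\le b^2s^{-1/2}$.

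**Lemma A.2.** *If $\mathcal A$ is a finite nonrandom set of $N\times N$ matrices of norm at most $\Lambda$, then*
$$E\max_{A\in\mathcal A}\Big|\sum_{i\ne j}A_{ij}\Gamma_{ij}\Big|\le12\,b^2\Lambda\Big\{\frac{N\log(2|\mathcal A|)}{s\ell}\Big\}^{1/2}.$$

*Proof.* Let $x=b\|w\|$. Boundedness and the exponential series give
$$\log E\exp(w^TV_{ik})\le\min\{x,\ x^2e^x/(2\kappa)\}\le2x^2/\ell.\tag{A.1}$$
For the last step, use the first term if $x\ge\ell/2$. Otherwise use the second term, with $\kappa=e^{\ell-1}$ and $\ell e^{-\ell/2}\le2/e$.

We now use the standard decoupling argument; see Rudelson and Vershynin (2013). Fix $A$ and $k$. Let $\mathcal I$ contain each index independently with probability $1/2$, and put $w_i=\sum_{j\notin\mathcal I}A_{ij}V_{jk}$. Then
$$\sum_{i\ne j}A_{ij}V_{ik}^TV_{jk}=4E_{\mathcal I}\sum_{i\in\mathcal I}w_i^TV_{ik},\qquad\sum_{i\in\mathcal I}\|w_i\|^2\le\Lambda^2Nb^2.$$
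Apply Jensen's inequality in $\mathcal I$, and then (A.1) conditionally on $\mathcal I$ and the $V_{jk}$ with $j\notin\mathcal I$. The quadratic form on the left has moment generating function at most $\exp(32b^4\Lambda^2Nu^2/\ell)$, for all real $u$. Independence over $k$ gives
$$E\exp\Big(u\sum_{i\ne j}A_{ij}\Gamma_{ij}\Big)\le\exp\{32b^4\Lambda^2Nu^2/(s\ell)\}.$$
The expected maximum is therefore at most $u^{-1}\log(2|\mathcal A|)+32b^4\Lambda^2Nu/(s\ell)$ for every $u>0$. Minimise over $u$. ∎

The left side of (3.2) is at most $1/4$, so we may assume $\zeta\le1$. Also $s^{-1}\le3\zeta$, because $\kappa\le N$.

*Step 1: there are few possible posteriors.* Take $N+1$ equally spaced points from $a$ to $1-a$. Round each $p(X_i)$ independently to an adjacent point $r_i$, in such a way that $E(r_i\mid X_i)=p(X_i)$. Given $(X,r)$, generate the $Y_i$ as independent Bernoulli$(r_i)$ variables. This leaves the law of $(Y,\mathcal D)$ unchanged. The distribution $F'$ of $r_i$ satisfies $W_1(F',F_\eta)\le1/N$.

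Each group is a function of $U$, $X$ and earlier results. By Bayes' formula,
$$P(Y=y\mid\mathcal D,r)\ \propto\ \prod_ir_i^{y_i}(1-r_i)^{1-y_i}\prod_jQ_{|\mathcal G_j|}\Big(Y_j^*\ \Big|\ \sum_{i\in\mathcal G_j}y_i\Big).\tag{A.2}$$
Hence the mean $\mu$ and covariance matrix $\Sigma$ of this law depend only on $(r,\mathcal T)$. There are $(N+1)^N$ values of $r$, at most $(N+1)^n$ choices for each group, and finitely many results for each test. So $\Sigma$ belongs to a nonrandom set of at most $\exp(CN\log N)$ matrices.

*Step 2: the covariates can be removed.* For $\Lambda>0$ let $A=\Lambda\Sigma(\Sigma+\Lambda I)^{-1}$. Then $0\preceq A\preceq\Sigma$, $\|A\|\le\Lambda$ and $0\le A_{ii}\le1/4$. With $f=(\varphi_l(X_{ik}))_{i\le N}$,
$$I_{kl}=E\,\mathrm{Var}(f^TY\mid X)-E\,\mathrm{Var}(f^TY\mid\mathcal D).$$
Conditioning also on $r$ can only reduce the expected conditional variance, so
$$E\,\mathrm{Var}(f^TY\mid\mathcal D)\ge E(f^T\Sigma f)\ge E(f^TAf).$$
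Write $p_i=p(X_i)$, average over $k$ and $l$, and apply Lemma A.2 to the possible values of $A$. This gives
$$\begin{aligned}\frac1s\sum_{k\in\mathcal K}\sum_l\omega_lI_{kl}&\le E\sum_i\{p_i(1-p_i)-A_{ii}\}\Gamma_{ii}-E\sum_{i\ne j}A_{ij}\Gamma_{ij}\\&\le Nv(F_\eta)-E\,\mathrm{tr}A+C(1+\Lambda)N\zeta^{1/2}.\end{aligned}\tag{A.3}$$

*Step 3: the trace of $A$ bounds an attainable Brier score.* Let $\varepsilon\in(0,1]$ be such that $\varepsilon N$ is an integer, and take $\Lambda=(1+z)^2/\varepsilon$. We construct a screening procedure for $N$ individuals with risk distribution $F'$.

Given the risks, generate artificial covariates from the conditional law of $X$ given $r$, and run the design on them. Since $Y$ and $X$ are conditionally independent given $r$, the triple $(r,Y,\mathcal D)$ has the same law as in Step 1. Next choose a uniformly random set $\mathcal E$ of $\varepsilon N$ individuals, test them singly, and put
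$$R_i=\varepsilon^{-1}1\{i\in\mathcal E\}(Z_i-\mu_i).$$
Conditionally on $(\mathcal D,r)$ we have $E\{R(Y-\mu)^T\}=\Sigma$ and $ER_i^2\le\Lambda$. For $i\ne j$ we have $E(R_iR_j)=\gamma\Sigma_{ij}$, where $\gamma=P(1,2\in\mathcal E)/\varepsilon^2\in[0,1]$. Consequently
$$E(RR^T)=\gamma\Sigma+\mathrm{diag}(ER_i^2-\gamma\Sigma_{ii})\preceq\Sigma+\Lambda I.$$
The predictor $\mu+\Sigma(\Sigma+\Lambda I)^{-1}R$ therefore has conditional total squared error at most
$$\mathrm{tr}\{\Sigma-\Sigma^2(\Sigma+\Lambda I)^{-1}\}=\mathrm{tr}A.$$
Truncating its entries to $[0,1]$ does not increase the error. The procedure uses at most $(c+\varepsilon)N$ tests, so Lemma A.1 gives
$$N^{-1}E\,\mathrm{tr}A\ge B(F',c+\varepsilon)\ge B(F_\eta,c)-\varepsilon/c-1/(aN).$$
Substitute this in (A.3) and take $\varepsilon=\lceil N\zeta^{1/4}\rceil/N$. ∎

### A.3 Lower bound in Theorem 3.1

Riemann sums show that the weights (2.4) satisfy, as $t\to\infty$,
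$$\frac1t\sum_l\frac{l^{2\beta}\lambda_l}{1-\lambda_l}\to L,\qquad\frac dt\sum_l\lambda_l\sim\rho(t),\qquad dLK^{-2\beta}+\frac dt\sum_l\lambda_l^2\sim\rho(t).\tag{A.4}$$
Take $t=NG(F_{\eta_0},c)$, which is of order $N$ by Lemma A.1(e). In Model S use $\lambda_l=\lambda_l(t)$ and $K=K(t)$. In Model L use $\lambda_1=1-1/\log N$ and $\lambda_l=0$ for $l\ge2$. The middle relation in (A.4) then holds in both models.

Fix $0<\varepsilon<1$. Let $\xi_{kl}$ be i.i.d. with a smooth, compactly supported density having mean zero, variance at most 1 and Fisher information at most $1+\varepsilon$. A smoothly truncated normal density will do. Consider the prior that fixes the intercept at that of $\eta_0$ and takes
$$\theta_{kl}=\theta_{0,kl}+\sigma_l\xi_{kl},\qquad\sigma_l^2=\frac{(1-\varepsilon)\lambda_l}{t(1-\lambda_l)}.$$

We first check that the prior concentrates on $\mathcal U$. In Model S,
$$\sum_l\sigma_l\le CN^{-1/2}\sum_{l<K}(K/l)^{\beta/2}\le CN^{-1/2}K^{\max(1,\beta/2)}\log N\le CN^{-1/6}\log N,$$
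and the final bound also holds in Model L. Hence $\|\eta-\eta_0\|_\infty\le CdN^{-1/6}\log N\to0$ on the support of the prior. By Lemma A.1(c), $NG(F_\eta,c)/t\to1$ uniformly there.

In Model S, the sum $\sum_{k,l}l^{2\beta}\sigma_l^2\xi_{kl}^2$ has mean at most $\{1-\varepsilon+o(1)\}Ld$. It has at most $dK$ nonzero terms, which are independent and bounded by $C/K$. By Hoeffding's inequality, it exceeds $(1-\varepsilon/2)Ld$ with probability at most $\exp(-dK/C)$. The triangle inequality and the assumption on $\eta_0$ now give $P(\eta\notin\mathcal U)=o\{\rho(t)\}$. In Model L this probability is zero for large $N$.

Next we bound the Bayes risk. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error for a scalar parameter below by the reciprocal of the sum of the mean Fisher information and the information of the prior. It applies here because, given $(U,X)$, the record has finitely many possible values, with probabilities that are smooth and positive in the parameters.

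Let $\widehat\theta_{kl}$ be the coefficients of an estimator, and let $\bar I_{kl}$ be the prior mean of $I_{kl}$. Apply the inequality conditionally on the other coefficients, and then use Jensen's inequality. When $\lambda_l>0$ we get
$$E(\widehat\theta_{kl}-\theta_{kl})^2\ge\frac1{\bar I_{kl}+(1+\varepsilon)/\sigma_l^2}\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{\lambda_l/t}{1+\lambda_l(\bar I_{kl}/t-1)}.$$
Since $1/(1+x)\ge1-x$ for $x>-1$, Bessel's inequality shows that the Bayes risk is at least
$$\frac{1-\varepsilon}{(1+\varepsilon)t}\Big\{d\sum_l\lambda_l-\sum_{k,l}\lambda_l^2(\bar I_{kl}/t-1)\Big\}.\tag{A.5}$$

Use Theorem 3.2 with $s=d$, $\omega_l\propto\lambda_l^2$ and $\kappa=\max(1,\sum_l\lambda_l^2)$. In Model S, $\kappa\asymp N^{1/(2\beta+1)}$ and $\zeta=O(1/d)$. In Model L, $\zeta=\log N/d$. In both cases the second sum in (A.5) is at most $o(1)\,d\sum_l\lambda_l$, uniformly over designs. The Bayes risk is therefore at least $\{(1-\varepsilon)/(1+\varepsilon)-o(1)\}\rho(t)$.

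By projection we may assume $\|\widehat\eta\|\le M$. The loss is then at most $4M^2$, so the event $\eta\notin\mathcal U$ contributes $o\{\rho(t)\}$. Letting $\varepsilon\to0$ shows that the lower limit in (3.1) is at least 1. ∎

### A.4 Upper bound in Theorem 3.1

All bounds below are uniform over $\mathcal H$. Constants may depend on $\varepsilon$ and $m$, except in (A.7).

*Step 1: the pilot.* Write $\eta=\theta^T\Phi+\eta^\perp$, where $\eta^\perp$ contains the frequencies above $K_1$. In Model L, $\eta^\perp=0$. In Model S, the ellipsoid constraint and the Cauchy–Schwarz inequality give
$$\|\eta^\perp\|^2\le LdK_1^{-2\beta}=o\{\rho(N)\},\qquad\|\eta^\perp\|_\infty\le CdK_1^{1/2-\beta}\le CdN^{-1/6}.$$
For large $N$, the set over which the pilot minimises thus contains a point within $1/N$ of $\theta$. Its cardinality is at most $\exp(CD\log N)$.

For each candidate probability function $p'$, the variable $\{Z_i-p'(X_i)\}^2-\{Z_i-p(X_i)\}^2$ is bounded, with mean $\|p'-p\|^2$ and variance at most $C\|p'-p\|^2$. Bernstein's inequality and a union bound show that, with probability at least $1-N^{-2}$,
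$$\|\widetilde p-p\|^2\le C\{\|\eta^\perp\|^2+D\log N/N_1\}.$$
Put $\Delta=\eta-\widetilde\eta$. Both $\eta$ and $\widetilde\eta$ are bounded, and $D\le CdN^{1/3}\log N$. On this event, therefore,
$$\|\Delta\|^2\le CD(\log N)^2/N,\qquad\|\Delta\|_\infty\le\|\eta^\perp\|_\infty+bD^{1/2}\|\Delta\|\le CN^{-1/42}(\log N)^2.\tag{A.6}$$
Since $D/N\le C\rho(N)\log N$, it follows that $\|\Delta\|_\infty^2\|\Delta\|^2=o\{\rho(N)\}$. The complementary event contributes at most $4M^2N^{-2}=o\{\rho(N)\}$ to the risk. From now on we condition on a pilot satisfying (A.6).

Under $\widetilde E$, the posterior mean predicts $Y_i$ with mean squared error $v(F_{\widetilde\eta})-\widetilde Ee_i^2$, and no predictor does better. Also $W_1(F_{\widetilde\eta},F_\eta)\le\|\Delta\|$. The choice of screening procedure and Lemma A.1 now give
$$\widetilde G\ge(1-1/m)\{G(F_{\widetilde\eta},c-\varepsilon)-2\varepsilon\}\ge G(F_\eta,c)-C\varepsilon-o(1).\tag{A.7}$$

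*Step 2: the matrix $H$.* Let $\Omega_{ij}$ be the conditional mean of $e_ie_j$ under $\widetilde E$, given the covariates and randomisation of the block. Then
$$H=m^{-1}E\sum_{i,j}\Omega_{ij}\Phi(X_i)\Phi(X_j)^T.$$
The last member is tested only on its own. Hence $\Omega_{im}=0$ for $i<m$, and $\Omega_{mm}\ge g_0$ as in Lemma A.1(e). As $\Omega$ is positive semidefinite, $H\succeq(g_0/m)I$ and $\widetilde G\ge g_0/m$.

Let $h_{kl}$ be the column of $H-\widetilde GI$ corresponding to $\varphi_l(x_k)$. We claim that $\sum_k\|h_{kl}\|^2\le C$ for each $l$. Separating the terms with $i=j$ gives
$$H-\widetilde GI=E\{w(X_1)\Phi(X_1)\Phi(X_1)^T\}+E\{w^*(X_1,X_2)\Phi(X_1)\Phi(X_2)^T\},$$
where $Ew(X_1)=0$, $|w|\le1$ and $|w^*|\le m$. By Bessel's inequality, the squared entries of the second matrix sum to at most $m^2$.

For the first matrix, put $w_k(x)=E\{w(X_1)\mid X_{1k}=x\}$. In column $(k,l)$, the rows belonging to the constant or to coordinate $k$ contain coefficients of $w_k\varphi_l$. Their squares, summed over $k$, total at most $b^2\sum_k\|w_k\|^2\le b^2$. The other rows contain inner products of $w$ with the functions $\varphi_l(x_k)\varphi_{l'}(x_{k'})$, $k'\ne k$. These functions are orthonormal and each occurs at most twice, so they contribute at most 2. This proves the claim.

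Using $H^{-1}=\widetilde G^{-1}\{I-H^{-1}(H-\widetilde GI)\}$ and the Cauchy–Schwarz inequality, we conclude that, uniformly in $l$,
$$\sum_{k=1}^d(H^{-1})_{kl,kl}\le d/\widetilde G+Cd^{1/2}.\tag{A.8}$$

*Step 3: bias and variance.* Given the covariates, the likelihood ratio of the statuses in a block under $\eta$, relative to $\widetilde\eta$, is
$$\prod_i\frac{\exp\{\Delta(X_i)Y_i\}}{1-\widetilde p(X_i)+\widetilde p(X_i)e^{\Delta(X_i)}}=1+\sum_i\Delta(X_i)\{Y_i-\widetilde p(X_i)\}+O\Big\{\sum_i\Delta^2(X_i)\Big\}.$$
The law of the record given the statuses does not involve $\eta$. Under $\eta$, conditionally on the covariates and randomisation, $e_i$ therefore has mean $\sum_j\Omega_{ij}\Delta(X_j)+O\{\sum_j\Delta^2(X_j)\}$, and $e_ie_j$ has mean $\Omega_{ij}+O(\|\Delta\|_\infty)$. Since $\|u^T\Phi\|=1$ for every unit vector $u$, the Cauchy–Schwarz inequality yields
$$\|m^{-1}ES-H(\theta-\widetilde\theta)\|\le C(\|\eta^\perp\|+\|\Delta\|_\infty\|\Delta\|),\qquad\|m^{-1}E(SS^T)-H\|\le C\|\Delta\|_\infty.$$
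The blocks are independent and $\|H^{-1}\|\le C$. By (2.3),
$$\|E\theta^*-\theta\|^2=o\{\rho(N)\},\qquad\mathrm{Cov}(\theta^*)\preceq N_2^{-1}\{H^{-1}+o(1)I\}.\tag{A.9}$$

In Model S, write $K=K(N\widetilde G)$, which is less than $K_1$ for large $N$. As $1-\lambda_l\le(l/K)^\beta$, we have $\sum_{k,l}(1-\lambda_l)^2\theta_{kl}^2\le dLK^{-2\beta}$. Combine this with (A.4), (A.8) and (A.9), using $N_2\sim N$ and $d\to\infty$. We obtain
$$E\|\widehat\eta-\eta\|^2\le dLK^{-2\beta}+\frac d{N\widetilde G}\sum_l\lambda_l^2+o\{\rho(N)\}=\{1+o(1)\}\rho(N\widetilde G).$$
In Model L the same final bound follows directly from (A.8) and (A.9). By (A.7) and Lemma A.1(e), it is at most $\{1+C\varepsilon+o(1)\}\rho\{NG(F_\eta,c)\}$ for small $\varepsilon$, with $C$ independent of $\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎

### A.5 Proofs for Section 4

*Proof of Proposition 4.1.* For disjoint groups, (A.2) factorises over the groups and the untested individuals, so $\|\Sigma\|\le n$. We may therefore use $A=\Sigma$ and $\Lambda=n$ in (A.3). Moreover,
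$$Nv(F_\eta)-E\,\mathrm{tr}\,\Sigma\le E\sum_i(\mu_i-r_i)^2+1.$$
Untested individuals contribute nothing to this sum. Given $(U,X,r)$ and the past, a new group $\mathcal G$ is negative with probability $q=\prod_{i\in\mathcal G}(1-r_i)$. Its members have $\mu_i=0$ if it is negative and $\mu_i=r_i/(1-q)$ otherwise. Its expected contribution is thus
$$\frac{\sum_{i\in\mathcal G}r_i^2}{q^{-1}-1}\le\frac{\sum_{i\in\mathcal G}r_i^2}{\sum_{i\in\mathcal G}r_i/(1-r_i)}\le\max_{i\in\mathcal G}r_i(1-r_i).$$
For different groups the maxima are attained at different individuals, and $|r_i-p_i|\le1/N$. This proves the bound.

For individual tests, the left side of (3.2) equals $N^{-1}E\sum_{i\text{ tested}}p_i(1-p_i)\Gamma_{ii}$. The last assertion follows from $E|\Gamma_{ii}-1|\le b^2s^{-1/2}$. ∎

*Proof of Proposition 4.2.* For the lower bound we use binary splitting, as in Hwang (1972). Let $n_0$ be the power of two in $(1/(2\delta),1/\delta]$. Repeatedly test $n_0$ unclassified individuals, or all that remain. Clear them if the result is negative, and otherwise find one case by bisection. This classifies $m'$ individuals, of whom $y$ are cases, with at most $m'/n_0+1+y(1+\log_2n_0)$ tests. By the law of large numbers, the budget suffices to classify any fraction of the population below $\min[1,c/\{\delta(3+\log_2(1/\delta))\}]$, with probability tending to one. The gain is $\delta(1-\delta)$ for each member of that fraction.

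For the upper bound, consider any screening procedure and let $\pi_i$ be the posterior probability that $Y_i=1$. The statuses are independent, and there are at most $cm$ binary results. Writing $\mathrm I$ for mutual information and $\mathrm{kl}$ for the Bernoulli divergence,
$$\sum_iE\,\mathrm{kl}(\pi_i,\delta)=\sum_i\mathrm I(Y_i;U,\mathcal T)\le\mathrm I(Y;U,\mathcal T)\le cm\log2.$$
Ordentlich and Weinberger (2005) proved that
$$\mathrm{kl}(\pi,\delta)\ge(\pi-\delta)^2\,\frac{\log\{(1-\delta)/\delta\}}{1-2\delta}.$$
The gain is at most $m^{-1}\sum_iE(\pi_i-\delta)^2$, and also at most $\delta(1-\delta)$. The result follows. ∎
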